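# Beyond the Descent Lemma: Exact Oracle Complexity Under One-Sided Smoothness and the Kurdyka-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the exact dimension-free minimax rate of first-order methods, deterministic or randomized, for possibly nonconvex functions on a Hilbert space that satisfy a quadratic upper bound with constant $L$ and a Kurdyka-Łojasiewicz inequality with desingularizing function $\varphi$. We assume that $\varphi^{-1}$ is convex and $C^2$, with zero slope at the origin and curvature below $L$. Each oracle call then lowers the worst-case optimality gap by exactly the height that a frictionless particle, released from rest in the potential $\varphi^{-1}$, loses in time $\pi/(2\sqrt L)$. A rescaled gradient method that knows the optimal value attains this rate. Under the $\mu$-Polyak-Łojasiewicz inequality the rate is $\cos^{2k}\big(\frac\pi2\sqrt{\mu/L}\big)$, and gradient descent with a constant learning rate attains it. If $\varphi^{-1}$ has zero curvature at the origin, the complexity is asymptotic to $8L/\pi^2$ times the desingularizing energy of Romero, Benosman and Pappas, and the learning rate $\pi/(2L)$ is asymptotically optimal. In that case we also determine the complexity of the smaller class with $L$-Lipschitz gradients within an asymptotic factor of two.**

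## I. Introduction

Many convergence proofs for gradient methods use only two facts: a quadratic upper bound on the cost, and a lower bound on the gradient in terms of the optimality gap. Neither requires convexity. Under the Polyak-Łojasiewicz (PŁ) inequality, they give the rate $(1-\mu/L)^k$ for gradient descent (GD) [1], [2].

Romero, Benosman and Pappas [3] studied this argument under the Kurdyka-Łojasiewicz (KŁ) inequality. They introduced the *desingularizing energy* $E_\varphi$ and showed that GD with learning rate $1/L$ reaches accuracy $\varepsilon$ in about $2LE_\varphi(\varepsilon)$ steps. This one formula passes continuously from sublinear to linear rates. They left acceleration and lower bounds for future work.

We ask what the best rate is that *any* algorithm can obtain from these two facts. The classical argument uses the KŁ inequality only at the iterates. Using it at other points as well gives a stronger descent lemma, and we show that no use of memory, momentum or randomness improves on the resulting rate.

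### Related Work

The KŁ inequality originates in [4], and its relation to the length of gradient trajectories is developed in [5]. For convex problems, [6] bounds descent methods by a one-dimensional proximal sequence for the function $\varphi^{-1}$. We borrow from it the idea of treating $\varphi^{-1}$ as a model landscape.

Under the PŁ inequality, the classical rate of GD was improved by performance estimation in [7]. The recent preprint [8] obtains exact worst-case rates for GD from a two-point form of the inequality. These works analyze a given algorithm. For general algorithms, [9] shows that order $(L/\mu)\log(1/\varepsilon)$ calls are necessary, and [10] gives sharp orders under power-type inequalities. These lower bounds hold up to constant factors in the number of calls.

Exact minimax rates are known for smooth convex problems [11], [12] and smooth strongly convex problems [13]. We are not aware of an earlier one under a PŁ or KŁ assumption.

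Our proofs use three known tools: the quadratic envelopes of Lasry and Lions [14], hard instances that reveal one direction per call [15], [16], and, as in [12], a hard function defined by minimizing over a convex hull.

### Contributions

Throughout, smoothness is one-sided (Definition 1), $\varphi$ is admissible (Definition 3), and lower bounds are for high dimension.

- We prove a sharp descent lemma for KŁ functions and construct matching hard functions for all first-order algorithms.
- Under the $\mu$-PŁ inequality with $\mu<L$, we show that the minimax rate is exactly $\cos^{2k}\big(\frac\pi2\sqrt{\mu/L}\big)$. It is attained by GD with learning rate $\sin\big(\frac\pi2\sqrt{\mu/L}\big)/\sqrt{\mu L}$.
- When $(\varphi^{-1})''(0)=0$, we show that the complexity is $(8/\pi^2+o(1))LE_\varphi(\varepsilon)$. It is attained by GD with learning rate $\pi/(2L)$, which does not depend on $\varphi$.
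- For every admissible $\varphi$ and every number of calls, we find the exact minimax gap and a 1-step algorithm that attains it, given the optimal value.
- For $L$-Lipschitz gradients, we prove lower bounds that are asymptotically within a factor of two of our upper bounds, for PŁ functions with large $L/\mu$ and when $(\varphi^{-1})''(0)=0$. We do not obtain the exact rate for this subclass.

## II. Problem Formulation

Let $\mathcal X$ be a real Hilbert space and let $f:\mathcal X\to\mathbb R$ be Gateaux differentiable, with $f^\star:=\inf f>-\infty$. We start at $x_0=0$ and assume $f(x_0)-f^\star\le\Delta$.

**Definition 1.** We call $f$ *upper $L$-smooth* if, for all $x,z\in\mathcal X$,
$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac L2\|z-x\|^2. \tag{1}$$

This is $\sigma$-smoothness in the sense of [3], with $\sigma(s)=Ls^2/2$. It holds whenever $\nabla f$ is $L$-Lipschitz, but it does not restrict negative curvature.

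**Definition 2.** Let $\varphi$ be continuous on $[0,\Delta]$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\Delta]$. Put $g:=1/\varphi'$. We call $f$ *$\varphi$-KŁ* if
$$\|\nabla f(x)\|\ge g\big(f(x)-f^\star\big)\quad\text{whenever } 0<f(x)-f^\star\le\Delta. \tag{2}$$
The *desingularizing energy* [3] is $E_\varphi(s):=\int_s^\Delta\varphi'(u)^2\,du$.

**Definition 3.** We call $\varphi$ *admissible* if its *profile* $\psi:=\varphi^{-1}$ is $C^2$ on $[0,\varphi(\Delta)]$, with $\psi'(0)=0$ and $0\le\psi''<L$.

The $\mu$-PŁ inequality has profile $\psi(q)=\mu q^2/2$, which is admissible for $0<\mu<L$. The profiles $cq^p$ with $p>2$ are admissible when $\Delta$ is small enough. From now on, $\varphi$ is admissible.

An *algorithm* chooses each $x_k$ as a measurable function of a random seed and of the values and gradients at $x_0,\dots,x_{k-1}$. It may know $L$, $\varphi$, $\Delta$ and $f^\star$. On $\mathcal X=\ell^2$, define
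$$R_k:=\inf_{\text{algorithms}}\ \sup_f\ \mathbb E\big[f(x_k)-f^\star\big],\qquad N(\varepsilon):=\min\{k:R_k\le\varepsilon\},$$
where $f$ ranges over the upper $L$-smooth $\varphi$-KŁ functions with $f(0)-f^\star\le\Delta$. We write $R_k^{\rm Lip}$ and $N^{\rm Lip}$ when $\nabla f$ must also be $L$-Lipschitz.

Our upper bounds hold in every Hilbert space. For deterministic algorithms, our lower bounds already hold in $\mathbb R^{2k+1}$.

**Problem 1.** Compute $R_k$, and find an algorithm that attains it.

The answer involves the following map. For $\delta\in(0,\Delta]$, solve $\ddot q=-\psi'(q)$ with $q(0)=\varphi(\delta)$ and $\dot q(0)=0$, and set
$$\Phi(\delta):=\psi\Big(q\big(\tfrac{\pi}{2\sqrt L}\big)\Big). \tag{3}$$
Lemma 1 shows that $\Phi$ is well defined. By conservation of energy, it is also characterized by
$$\int_{\Phi(\delta)}^{\delta}\frac{\varphi'(u)}{\sqrt{\delta-u}}\,du=\frac{\pi}{\sqrt{2L}}.$$
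We write $\Phi^k$ for its $k$-th iterate.

## III. Preliminaries

Replacing $f$ by $(f-f^\star)/L$ and $\psi$ by $\psi/L$ multiplies the energy by $L$. We therefore take **$L=1$ and $f^\star=0$ in all lemmas, propositions and proofs**. Theorems are stated in the original units.

We have $g=\psi'\circ\varphi$, $g(0)=0$, and $(g^2/2)'=\psi''\circ\varphi\in[0,1)$. Hence $g$ is nondecreasing, and
$$T(u):=u-\tfrac12g(u)^2$$
is strictly increasing with $T(0)=0$. For $b$ near $1$, the profile $\psi(b\,\cdot)$ is also admissible, and it replaces $g$ by $bg$.

We first study $\Phi$, together with a perturbation needed for the lower bound.

**Lemma 1.** *Let $\theta\ge0$, $\lambda:=1+\theta$, $S(u):=u+\frac\theta2g(u)^2$ and $\delta\in(0,\Delta]$. The system*
$$\tau'=g(u),\qquad S(u)+\tfrac\lambda2\tau^2=S(\delta),\qquad\tau(0)=0 \tag{4}$$
*has a unique solution $(\tau(\omega),u(\omega))$ on $[0,\frac\pi2]$. It satisfies $u>0$, and $\tau+\tau''>0$ for $\omega>0$. The endpoint $\Phi_\theta(\delta):=u(\frac\pi2)$ has the following properties.*

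*(a) It is continuous in $\theta$ and $\delta$, and in $b$ when $g$ is replaced by $bg$.*

*(b) $\Phi_0=\Phi$, and $\Phi$ is nondecreasing.*

*(c) $E_\varphi(\Phi_\theta(\delta))-E_\varphi(\delta)\ge\pi^2/8$. If $\psi''(0)=0$, this difference tends to $\lambda\pi^2/8$ as $\delta\to0$.*

*Proof.* While $u>0$, (4) is a scalar ODE with a $C^1$ right-hand side. With $\psi''$ evaluated at $\varphi(u)$, differentiation gives
$$u'=-\frac{\lambda\tau g(u)}{1+\theta\psi''},\qquad\tau''=-c\,\tau,\qquad c:=\frac{\lambda\psi''}{1+\theta\psi''}\in[0,1).$$
The function $W:=\tau'\sin\omega-\tau\cos\omega$ satisfies $W(0)=0$ and $W'=(\tau+\tau'')\sin\omega>0$ for $\omega>0$. Since $g(u)=\tau'\ge W$, the level $u$ stays away from zero up to time $\frac\pi2$. This proves existence, and (a) follows from continuous dependence on parameters.

For $\theta=0$, the function $q=\varphi(u)$ satisfies $q'=-\tau$ and $q''=-\psi'(q)$, so $\Phi_0=\Phi$. Let $w$ be the difference of two such trajectories, with $w(0)>0$. Then $w'(0)=0$, and $w''+w\ge0$ while $w>0$. Thus $w'\cos\omega+w\sin\omega\ge0$, so $w/\cos\omega$ is nondecreasing. Hence $w(\frac\pi2)\ge0$, proving (b).

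Finally, $r:=\tau/\tau'$ solves $r'=1+cr^2$ with $r(0)=0$, and
$$E_\varphi(\Phi_\theta(\delta))-E_\varphi(\delta)=\int_0^{\pi/2}\frac{\lambda\, r}{1+\theta\psi''}\,d\omega.$$
The integrand is at least $\omega$. If $\psi''(0)=0$, it tends uniformly to $\lambda\omega$ as $\delta\to0$. ∎

At a point with value $\delta\in(0,\Delta]$, the gradient norm $a$ satisfies $g(\delta)\le a\le\sqrt{2\delta}$, by (2) and (1). For such a pair, put
$$M(\tau):=\max\Big\{g\big(\delta-\tfrac12\tau^2\big),\ \sqrt{(a^2-\tau^2)_+}\Big\}.$$

**Lemma 2.** *The solution of $\tau'=M(\tau)$, $\tau(0)=0$, exists on $[0,\frac\pi2]$. There is $\beta\in[0,\frac\pi2]$ such that $\tau=a\sin\omega$ on $[0,\beta]$ and $\tau'=g(\delta-\tau^2/2)$ on $[\beta,\frac\pi2]$, with $\beta>0$ if $a>g(\delta)$. The number $t=t(\delta,a):=\tau(\frac\pi2)$ satisfies*
$$a\sin\omega\le\tau(\omega)\le t\sin\omega,\qquad t\le\tfrac\pi2a,\qquad\delta-\tfrac12t^2\le\Phi(\delta). \tag{5}$$
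*If $a^2<2\delta$, then $t^2<2\delta$.*

*Proof.* We have $a^2-\tau^2\ge g(\delta-\tau^2/2)^2$ exactly when $T(\delta-\tau^2/2)\ge\delta-a^2/2$. This holds on an interval $0\le\tau\le a\sin\beta$. Here $\beta=0$ exactly when $a=g(\delta)$, and $\beta=\frac\pi2$ exactly when $a^2=2\delta$.

The function $W$ from the previous proof vanishes on $[0,\beta]$ and strictly increases afterwards. As before, this gives existence and the last claim. It also shows that $\tau/\sin\omega$ is nondecreasing, with limit $a$ at zero. The remaining bounds follow from $g(\delta-\tau^2/2)\le M(\tau)\le a$. ∎

Inequality (1) places a paraboloid above $f$. The next lemma shows that the KŁ inequality lets us lower this paraboloid while moving its center by a controlled amount.

**Lemma 3.** *Let $f$ satisfy (1) and (2). Suppose $f(x)\le\Delta$ and $v_0:=f(x)-\frac12\|\nabla f(x)\|^2>0$. Put $\gamma:=g\circ T^{-1}$. There is a curve $y(v)$, $0<v\le v_0$, with $y(v_0)=x-\nabla f(x)$, such that*
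$$f(z)\le v+\tfrac12\|z-y(v)\|^2\quad\text{for all }z\in\mathcal X, \tag{6}$$
$$\|y(v_2)-y(v_1)\|\le\int_{v_1}^{v_2}\frac{dv}{\gamma(v)}\quad\text{for }v_1\le v_2. \tag{7}$$

*Proof.* By (2), $v_0\le T(f(x))$, so $\gamma$ is defined on $(0,v_0]$. By (1), $G:=\frac12\|\cdot\|^2-f$ is convex and lower semicontinuous. Define
$$h(y):=\sup_z\big\{f(z)-\tfrac12\|z-y\|^2\big\}=G^*(y)-\tfrac12\|y\|^2,$$
and $\partial h(y):=\partial G^*(y)-y$. By conjugacy, $p\in\partial h(y)$ if and only if $\nabla f(y+p)=p$, and then $f(y+p)=h(y)+\frac12\|p\|^2$. In particular, $y_0:=x-\nabla f(x)$ lies in the domain of $\partial h$, and $h(y_0)=v_0$.

We claim that $\|p\|\ge\gamma(h(y))$ whenever $p\in\partial h(y)$ and $0<h(y)\le v_0$. Write $h(y)=T(u)$ and suppose $\|p\|<g(u)$. Then $\tilde u:=f(y+p)$ lies in $(0,u)$, and (2) gives
$$T(u)=\tilde u-\tfrac12\|p\|^2\le T(\tilde u)<T(u),$$
a contradiction.

We use the following standard result [17, Ch. III]. If $h+\frac12\|\cdot\|^2$ is proper, convex and lower semicontinuous, then $\dot y\in-\partial h(y)$ has a global, locally Lipschitz solution from every point of the domain of $\partial h$. Along it, $h$ is locally absolutely continuous with $\dot h=-\|\dot y\|^2$ almost everywhere.

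Start this flow at $y_0$. By the claim, $h$ strictly decreases through every level in $(0,v_0]$, and $\|\dot y\|\le-\dot h/\gamma(h)$. Parametrizing by the level $v=h(y)$ gives (7). The definition of $h$ gives (6). ∎

We can now state our algorithm, which we call *$\varphi$-rescaled gradient descent* ($\varphi$-RGD). In the original units, with $\delta_k=f(x_k)-f^\star$ and $a_k=\|\nabla f(x_k)\|$, it is
$$x_{k+1}=x_k-t_k\frac{\nabla f(x_k)}{a_k},\qquad\int_0^{t_k}\frac{d\tau}{\max\big\{g(\delta_k-\frac L2\tau^2),\sqrt{(a_k^2-L^2\tau^2)_+}\big\}}=\frac{\pi}{2L}. \tag{8}$$
It stays at $x_k$ if $\delta_k=0$. For $L=1$, the step length is $t_k=t(\delta_k,a_k)$.

## IV. Main Results

All our theorems follow from two propositions. The first says that, for long enough steps, the gradient norm $a$ in the usual descent lemma may be replaced by $t(\delta,a)\ge a$.

**Proposition 1** (sharp descent lemma)**.** *Let $f$ satisfy (1) and (2), and let $\delta=f(x)\in(0,\Delta]$. Put $a=\|\nabla f(x)\|$, $e=-\nabla f(x)/a$ and $t=t(\delta,a)$. Then*
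$$f(x+se)\le\delta-st+\tfrac12s^2\qquad\text{for all }s\ge t. \tag{9}$$

*Proof.* Translate so that $x=0$. If $a^2=2\delta$, then $t=a$ and (9) is (1). So assume $a^2<2\delta$.

We may also assume $a>g(\delta)$, so that $\beta>0$. Indeed, replacing $g$ by $bg$ with $b<1$ ensures this, and gives a step length between $\tau(b\pi/2)$ and $t$. We can then let $b\to1$.

*Step 1: a planar curve.* Let $\tau$ be as in Lemma 2 and put $H:=\delta-\frac12(\tau^2+\tau'^2)$. On $[0,\beta]$ we have $H=\delta-a^2/2$ and $\tau+\tau''=0$. On $[\beta,\frac\pi2]$ we have
$$H=T(\delta-\tfrac12\tau^2)>0,\qquad\gamma(H)=\tau',\qquad H'=-\tau'(\tau+\tau'').$$
Take $y=y(H(\omega))$ from Lemma 3 and set
$$Y(\omega):=\big(\langle y,e\rangle,\ \|y-\langle y,e\rangle e\|\big)\in\mathbb R\times[0,\infty).$$
The map $y\mapsto Y$ is 1-Lipschitz, and $|Y-(s,0)|=\|y-se\|$ for all $s$. By (7), and by (6) at $z=0$, the curve $Y$ is Lipschitz and
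$$|Y'|\le\tau+\tau''\ \text{ a.e.},\qquad|Y|^2\ge\tau^2+\tau'^2. \tag{10}$$

*Step 2: a rotating frame.* Let $\nu(\omega)=(\cos\omega,\sin\omega)$ and $n(\omega)=(\sin\omega,-\cos\omega)$. Put $A=\langle Y,\nu\rangle$ and $B=\langle Y,n\rangle$. We claim that
$$A\le\tau'\quad\text{and}\quad B\ge\tau\qquad\text{on }[0,\tfrac\pi2]. \tag{11}$$
Both are equalities on $[0,\beta]$, where $Y=(a,0)$.

Consider an interval starting at $\beta$ on which $B>0$. There $A\ge0$, because $A\sin\omega-B\cos\omega=Y_2\ge0$. Since $\nu'=-n$, (10) gives, almost everywhere,
$$(A-\tau')'\le\tau-B=\frac{\tau^2-B^2}{\tau+B}\le\frac{A^2-\tau'^2}{\tau+B}\le K\,(A-\tau')_+,$$
where $K=\max(|A|+\tau')/\tau(\beta)$. Grönwall's inequality yields $A\le\tau'$. Then (10) yields $B\ge\tau\ge\tau(\beta)>0$. Thus $B$ cannot reach zero, and (11) holds throughout.

*Step 3: the endpoint.* At $\omega=\frac\pi2$, (11) gives $Y_1\ge t$. Hence $Y(\frac\pi2)-(t,0)=d\,\nu(\chi)$ for some $d\ge0$ and $\chi\in[0,\frac\pi2]$. Using (10), (11) and (5) in turn,
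$$\begin{aligned}
d&=\langle Y(\tfrac\pi2),\nu(\chi)\rangle-t\cos\chi\\
&\le A(\chi)+\int_\chi^{\pi/2}(\tau+\tau'')\,d\omega-t\cos\chi\\
&\le\tau'(\tfrac\pi2)+\int_\chi^{\pi/2}(\tau-t\sin\omega)\,d\omega\ \le\ \tau'(\tfrac\pi2).
\end{aligned}$$
Now (6) gives $f(te)\le H(\frac\pi2)+\frac12d^2\le\delta-\frac12t^2$.

The convex function $s\mapsto\delta+\frac12s^2-f(se)$ therefore vanishes at $0$ and is at least $t^2$ at $t$. It is thus at least $st$ for $s\ge t$. ∎

The estimates (10) and (11) are equalities for the curve $Y=\tau'\nu+\tau n$, whose tangent turns through a right angle. Our hard function joins such arcs in successive coordinate planes.

**Proposition 2** (hard functions)**.** *Let $\theta>0$, with $\lambda$ and $S$ as in Lemma 1. Let $k\ge1$, $\epsilon>0$, and let $\delta>0$ satisfy $\delta+\frac12(\lambda^2-1)g(\delta)^2<\Delta$. For every algorithm on $\ell^2$, there is a continuously differentiable $f$ satisfying (1) and (2), with $\min f=0$ and $f(0)\le\Delta$, such that*
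$$f(x_k)\ge S\big(\Phi_\theta^k(\delta)\big)-\epsilon\qquad\text{with probability at least }1-\epsilon.$$
*If $\theta=1$, then $\nabla f$ is 1-Lipschitz. For deterministic algorithms, $\ell^2$ may be replaced by $\mathbb R^{2k+1}$.*

*Proof.* It suffices to prove the statement, for each $b\in(0,1)$, with (2) weakened to $\|\nabla f\|\ge b\,g(f)$. Indeed, we can apply that version to $g/b$ with $b$ close to $1$ and use Lemma 1(a).

*Step 1: the curve.* Let $e_1,\dots,e_{k+1}$ be orthonormal vectors, to be chosen in Step 5. Write $y_j=\langle y,e_j\rangle$ and $\mathbf 1=\sum_je_j$. Put $u_i=\Phi_\theta^i(\delta)$, and let $\tau_i$ solve (4) from the level $u_{i-1}$. For $1\le i\le k$, define the $i$-th arc by
$$y(\omega)=\lambda\Big[\sum_{j<i}\tau_j(\tfrac\pi2)\,e_j+\tau_i'(\omega)\,\nu_i(\omega)+\tau_i(\omega)\,n_i(\omega)\Big],\qquad0\le\omega\le\tfrac\pi2,$$
where $\nu_i=\cos\omega\,e_i+\sin\omega\,e_{i+1}$ and $n_i=\sin\omega\,e_i-\cos\omega\,e_{i+1}$.

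The first arc starts at $\lambda g(\delta)e_1$. Consecutive arcs join, because $\tau_i'(\frac\pi2)=g(u_i)=\tau_{i+1}'(0)$. The velocity is $\lambda(\tau_i+\tau_i'')\nu_i$, so the unit tangent is $\nu_i$.

Let $h_0(y):=S(\delta)-\|y\|^2/(2\lambda)$. By (4), the point of an arc with level $u$ satisfies $h_0(y)=T(u)$ and $\langle y,\nu_i\rangle=\lambda g(u)$. Extend the last arc along $e_{k+1}$ to the point $\bar y$ where $h_0=0$, and assign the level $u_k$ to this segment.

The resulting curve $\Gamma$ is $C^1$ in arc length. Its points and its unit tangent $\nu$ have nonnegative coordinates. Each $z\in\Gamma$ has a level $u\ge u_k$ with
$$h_0(z)\le T(u),\qquad\langle z,\nu\rangle\ge\lambda g(u). \tag{12}$$

*Step 2: the function.* Choose $\zeta>0$ with $\sqrt2\,\zeta\le(1-b)g(u_k)$ and $\zeta\langle\mathbf 1,\bar y\rangle\le\epsilon$. Let $C=\operatorname{conv}\Gamma$, which is compact, and define
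$$h(y):=h_0(y)-\zeta\langle\mathbf 1,\bar y-y\rangle,\qquad f(x):=\min_{y\in C}\big\{h(y)+\tfrac12\|x-y\|^2\big\}.$$
Since $\langle\mathbf 1,\nu\rangle\le\sqrt2$, (12) shows that $h$ decreases along $\Gamma$ to $h(\bar y)=0$. Being concave, $h$ is nonnegative on $C$, so $\min f=0$. Testing the first point of $\Gamma$ gives $f(0)\le T(\delta)+\frac12\lambda^2g(\delta)^2<\Delta$.

Expanding the square,
$$f(x)=S(\delta)-\zeta\langle\mathbf 1,\bar y\rangle+\tfrac12\|x\|^2+\min_{y\in C}\sum_j\Big[\big(\zeta-\langle x,e_j\rangle\big)y_j+\frac{\theta}{2\lambda}y_j^2\Big]. \tag{13}$$
The minimum is concave in $x$, and its unique minimizer is the projection $y(x)=P_C\big(\frac\lambda\theta(x-\zeta\mathbf 1)\big)$. Hence $f$ is $C^1$, satisfies (1), and has gradient $\nabla f(x)=x-y(x)$.

For $\theta=1$, we get $\nabla f(x)=\zeta\mathbf 1+(I-2P_{C/2})(x-\zeta\mathbf 1)$. This is 1-Lipschitz, because reflections in closed convex sets are nonexpansive.

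*Step 3: the KŁ inequality.* Fix $x$ with $0<f(x)\le\Delta$, and let $y=y(x)$ and $p=x-y$. Write $y$ as a finite convex combination of points of $\Gamma$ with positive weights. Let $z$ be the earliest of these points, with level $u$ and tangent $\nu$. Then $y\ge z\ge0$ coordinatewise, so
$$h(y)\le h_0(y)\le h_0(z)\le T(u).$$
If $z\ne\bar y$, sliding $z$ forward along $\Gamma$ keeps the combination in $C$. Optimality of $y$ gives $\langle\nabla h(y)-p,\nu\rangle\ge0$, and therefore
$$\|p\|\ge\frac{\langle y,\nu\rangle}{\lambda}-\sqrt2\,\zeta\ge\frac{\langle z,\nu\rangle}{\lambda}-\sqrt2\,\zeta\ge b\,g(u).$$
If $z=\bar y$, the bounds $h(y)\le T(u)$ and $\|p\|\ge b\,g(u)$ hold with $u=0$.

When $f(x)\le u$, we conclude that $\|p\|\ge b\,g(f(x))$. When $f(x)>u$, we have instead
$$\tfrac12\|p\|^2=f(x)-h(y)\ge f(x)-T(f(x))=\tfrac12g(f(x))^2.$$

*Step 4: one direction per call.* Let $C_i$ be the convex hull of the first $i$ arcs, with $C_0$ the first point of $\Gamma$. Define $f_i$ by (13) with $C_i$ in place of $C$. It depends only on $e_1,\dots,e_{i+1}$.

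Suppose $\langle x,e_j\rangle\le\zeta$ for all $j>i$. In a convex combination representing $y(x)$, replace each point beyond the $i$-th arc by the endpoint of that arc (by the first point of $\Gamma$ if $i=0$). This preserves the first $i$ coordinates. The others stay nonnegative and do not increase, so the sum in (13) does not increase. By uniqueness, $y(x)\in C_i$. Thus $f$ and $f_i$ have the same value and gradient at $x$.

If $\langle x,e_{k+1}\rangle\le\zeta$, the last term of the sum in (13) is nonnegative. Completing the square in the other coordinates, and using $0\le y_j\le\bar y_j$ and (4), gives
$$f(x)\ge S(\delta)-\epsilon-\frac1{2\lambda}\sum_{j\le k}\bar y_j^2=S(u_k)-\epsilon. \tag{14}$$

*Step 5: choosing the directions.* Simulate the algorithm, answering its query $x_i$ with $f_i$. The random points $x_0,\dots,x_i$ are then defined once $e_1,\dots,e_i$ are fixed. Coordinates of a vector in $\ell^2$ tend to zero, so we can choose a new standard basis vector $e_{i+1}$ with
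$$\mathbb P\Big(\max_{m\le i}|\langle x_m,e_{i+1}\rangle|>\zeta\Big)\le\frac{\epsilon}{k+1}.$$
Do this for $i=0,\dots,k$. With probability at least $1-\epsilon$, we have $\langle x_i,e_j\rangle\le\zeta$ for all $j>i$. On this event, the simulation coincides with the run on $f$, and (14) applies to $x_k$.

For a deterministic algorithm, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i,x_1,\dots,x_i$. This is possible in $\mathbb R^{2k+1}$. ∎

**Corollary 1.** *For every admissible $\varphi$ and $k\ge1$, we have $R_k\ge\Phi^k(\Delta)$.*

*Proof.* Fix $\delta<\Delta$. For small $\theta>0$, Proposition 2 gives $R_k\ge\Phi_\theta^k(\delta)$. Let $\theta\to0$ and then $\delta\to\Delta$, using Lemma 1(a). ∎

### A. The Exact Linear Rate

We begin with the $\mu$-PŁ inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$. Here an optimal algorithm needs neither function values nor $f^\star$.

**Theorem 1.** *For upper $L$-smooth $\mu$-PŁ functions with $0<\mu<L$, and every $k\ge1$,*
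$$R_k=\cos^{2k}\Big(\frac\pi2\sqrt{\frac\mu L}\Big)\,\Delta.$$
*This rate is attained by $x_{k+1}=x_k-\eta\nabla f(x_k)$ with*
$$\eta=\frac1{\sqrt{\mu L}}\,\sin\Big(\frac\pi2\sqrt{\frac\mu L}\Big).$$

*Proof.* Put $\xi=\sqrt\mu$, so that $\eta=\sin(\pi\xi/2)/\xi\in[1,\frac\pi2]$. The trajectory in (3) is $q(0)\cos\xi\omega$. Hence $\Phi(\delta)=\cos^2(\pi\xi/2)\,\delta$, and Corollary 1 gives the lower bound.

For the upper bound, consider one step from $x$ with $f(x)>0$. The scaling $f\mapsto f(c\,\cdot)/c^2$ preserves $L$ and $\mu$ and commutes with GD, so assume $f(x)=\frac12$. Then $a\in[\xi,1]$. The step length $t(a):=t(\frac12,a)$ is continuous, with $t(\xi)=\eta\xi$.

Let $a\in(\xi,1)$ and $\alpha:=\frac\pi2-\beta$. The two entries of $M$ agree at $\tau=a\sin\beta$, which gives
$$1-\xi^2/a^2=(1-\xi^2)\cos^2\alpha. \tag{15}$$
After time $\beta$ we have $\tau''=-\xi^2\tau$. Therefore
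$$\tau'(\tfrac\pi2)=a\big(\sin\alpha\cos\xi\alpha-\xi\cos\alpha\sin\xi\alpha\big)=a(1-\xi^2)J,\qquad J:=\int_0^\alpha\cos w\,\cos\xi w\,dw.$$
Now differentiate $\int_0^{t(a)}d\tau/M(\tau)=\frac\pi2$ with respect to $a$. The switching point contributes nothing, since $M$ is continuous. We obtain
$$\frac{dt}{da}=\tau'(\tfrac\pi2)\int_0^{a\sin\beta}\frac{a\,d\tau}{(a^2-\tau^2)^{3/2}}=(1-\xi^2)\,J\cot\alpha.$$
We also have
$$\sin\alpha\ge J\ge\int_0^\alpha\cos^2w\,dw=\int_0^{\sin\alpha}\sqrt{1-v^2}\,dv\ge\tfrac\pi4\sin\alpha,$$
where the last step uses concavity in the upper limit. Together with (15), this gives
$$\tfrac\eta2\big(1-\xi^2/a^2\big)\le\frac{dt}{da}\le\eta.$$
Integrating from $\xi$ yields $\frac\eta2(a+\xi^2/a)\le t(a)\le\eta a$ on $[\xi,1]$. We may thus take $s=\eta a$ in (9):
$$f\big(x-\eta\nabla f(x)\big)\le\tfrac12-\eta a\,t(a)+\tfrac12\eta^2a^2\le\tfrac12\big(1-\eta^2\xi^2\big)=\cos^2(\pi\xi/2)\,f(x).\qquad∎$$

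**Remark 1.** For small $\mu/L$, the optimal factor is about $1-\frac{\pi^2}4\frac\mu L$, compared with the classical $1-\frac\mu L$. The learning rate $1/L$ is never minimax optimal. On $\mu x^2/2$ its factor is $(1-\xi^2)^2$, where $\xi^2=\mu/L$, and the product formula for the cosine gives $\cos(\pi\xi/2)<1-\xi^2$.

### B. Sublinear Rates and the Desingularizing Energy

When the profile is flat at its minimum, one learning rate is asymptotically optimal for all $\varphi$ at once.

**Theorem 2.** *If $\varphi$ is admissible and $\psi''(0)=0$, then, for upper $L$-smooth $\varphi$-KŁ functions,*
$$N(\varepsilon)=\Big(\frac8{\pi^2}+o(1)\Big)\,L\,E_\varphi(\varepsilon)\qquad\text{as }\varepsilon\to0.$$
*GD with learning rate $\pi/(2L)$ attains this bound, uniformly over the class.*

*Proof.* By Lemma 1(c), $\Phi^k(\Delta)\to0$ and $E_\varphi(\Phi^k(\Delta))\sim\pi^2k/8$. Corollary 1 then gives the lower bound.

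For the upper bound, let one GD step take the gap from $\delta$ to $\delta^+$. Let $m(\delta)$ be the maximum of $\psi''$ on $[0,\varphi(\delta)]$. By (1),
$$\delta-\delta^+\ge\big(\tfrac\pi2-\tfrac{\pi^2}8\big)a^2\ge\tfrac13a^2. \tag{16}$$
We claim that also
$$\delta-\delta^+\ge\tfrac{\pi^2}8\big(1-\pi^2m(\delta)\big)\,g(\delta)^2. \tag{17}$$
This follows from (16) if $a\ge2g(\delta)$ or $\pi^2m(\delta)\ge1$.

Otherwise, (5) gives $t\le\pi g(\delta)$. For $0\le\tau\le t$ we then have
$$g(\delta-\tfrac12\tau^2)^2\ge g(\delta)^2-m(\delta)\tau^2\ge c^2,\qquad c:=g(\delta)\sqrt{1-\pi^2m(\delta)}.$$
Let $\chi=\arccos(c/a)$. Since $\tau(\chi)\ge a\sin\chi$ and $\tau'\ge c$,
$$t\ge a\big[\sin\chi+(\tfrac\pi2-\chi)\cos\chi\big]\ge\tfrac\pi4a\,(1+\cos^2\chi)=\tfrac\pi4\big(a+c^2/a\big).$$
The middle inequality is an equality at $\chi=0$, and the difference of its two sides has derivative $a\sin\chi\,[\frac\pi2\cos\chi-(\frac\pi2-\chi)]\ge0$. Taking $s=\pi a/2\ge t$ in (9) gives $\delta-\delta^+\ge\pi^2c^2/8$, which is (17).

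Since $g$ is nondecreasing, each step increases the energy by at least $(\delta-\delta^+)/g(\delta)^2$. By (16), $E_\varphi(\delta_k)\ge k/3$, so $m(\delta_k)\to0$ uniformly over the class. By (17), $E_\varphi(\delta_k)\ge(\pi^2/8-o(1))k$. ∎

The desingularizing energy, introduced in [3] to bound one algorithm, is thus the leading term of the complexity of the problem itself.

### C. General Case

We can now solve Problem 1.

**Theorem 3.** *For every admissible $\varphi$ and every $k\ge1$, the minimax gap over upper $L$-smooth $\varphi$-KŁ functions is*
$$R_k=\Phi^k(\Delta).$$
*The $\varphi$-RGD algorithm (8), which uses $f^\star$, attains it for all $k$ simultaneously. In particular, its iterates satisfy*
$$f(x_k)-f^\star\le E_\varphi^{-1}\Big(\frac{\pi^2k}{8L}\Big).$$

*Proof.* Proposition 1 with $s=t$, followed by (5), gives $\delta_{k+1}\le\delta_k-\frac12t_k^2\le\Phi(\delta_k)$. Since $\Phi$ is nondecreasing, $\delta_k\le\Phi^k(\Delta)$. Corollary 1 gives the matching lower bound, and Lemma 1(c) gives the last claim. ∎

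**Example 1.** Let $\psi(q)=cq^p$ with $p>2$, and let $\Delta$ be small enough for admissibility. Then $E_\varphi(s)\sim\frac{c^{-2/p}}{p(p-2)}s^{-(p-2)/p}$ as $s\to0$, so
$$R_k\sim\Big(\frac{8L\,c^{-2/p}}{\pi^2\,p(p-2)\,k}\Big)^{\frac p{p-2}}.$$

**Remark 2.** Steepest descent with exact global line search decreases $f$ at least as much as (8) does from the same point. It therefore achieves the rate $\Phi^k(\Delta)$ without knowing $L$, $\varphi$ or $f^\star$. Even free minimization over the span of all past gradients cannot do better. By Step 4 of Proposition 2, such a method keeps $x_k$ in the span of $e_1,\dots,e_k$, where (14) applies.

Our upper bounds apply in particular to functions with Lipschitz gradients. The choice $\theta=1$ gives lower bounds within that subclass.

**Theorem 4.** *Consider functions with $L$-Lipschitz gradient. Under the $\mu$-PŁ inequality with $\kappa=L/\mu>1$, for every $k\ge1$,*
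$$\frac12\cos^{2k}\Big(\frac{\pi}{\sqrt{2(\kappa+1)}}\Big)\le\frac{R_k^{\rm Lip}}{\Delta}\le\cos^{2k}\Big(\frac{\pi}{2\sqrt\kappa}\Big).$$
*If instead $\varphi$ is admissible with $\psi''(0)=0$, then, as $\varepsilon\to0$,*
$$\frac4{\pi^2}-o(1)\le\frac{N^{\rm Lip}(\varepsilon)}{L\,E_\varphi(\varepsilon)}\le\frac8{\pi^2}+o(1).$$

*Proof.* The upper bounds follow from Theorems 1 and 2. For the lower bounds, apply Proposition 2 with $\theta=1$.

In the PŁ case, the coefficient $c$ in the proof of Lemma 1 equals $2/(\kappa+1)$. Hence $\tau'=g(\delta)\cos(\sqrt c\,\omega)$ and $\Phi_1(\delta)=\cos^2(\pi\sqrt c/2)\,\delta$. Any $\delta<\Delta/(1+3\mu)$ is allowed, and $S(u)=(1+\mu)u$. The bound follows because $(1+\mu)/(1+3\mu)\ge\frac12$.

In the second case, $\delta=\Delta/5$ is allowed, since $g(\delta)^2\le2\delta$. Thus $R_k^{\rm Lip}\ge\Phi_1^k(\Delta/5)$, and the energy of this level is asymptotic to $\pi^2k/4$ by Lemma 1(c). ∎

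## V. Conclusion and Future Work

We found the exact dimension-free minimax rate for upper $L$-smooth functions that satisfy a KŁ inequality with admissible $\varphi$. A single scalar map describes both the linear and the sublinear regimes, and a memoryless rescaling of the gradient attains its rate. A constant learning rate is exactly optimal in the PŁ case and asymptotically optimal for flat profiles. The constant $\pi/2$ has a geometric source: in the worst case, the direction of descent turns through a right angle between consecutive calls.

Three questions remain open. The first is the exact constant for Lipschitz gradients, which Theorem 4 places between $4/\pi^2$ and $8/\pi^2$ for flat profiles. The second is the exact rate for the nonquadratic moduli and non-Euclidean norms of [3], where the conjugacy used in Lemma 3 is not available. The third is the exact rate when the dimension is small compared with the number of calls.
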